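\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\title{Sharp transient bounds for the shift-splitting iteration on well-conditioned asymmetric saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a saddle point problem with a symmetric positive definite block $A$ and constraint blocks $B,C\in\R^{m\times n}$. Wu and Salkuyeh proved that the shift-splitting iteration converges if an inequality between $x^*Ax$ and $x^*B^TCx$ holds at the eigenvectors. We determine how far this can be strengthened to an error bound. Suppose that the non-strict inequality holds for all vectors and that $\cond(A)\le\kappa$, where $\kappa>1$. Suppose also that the shift, the block $A$, the coefficient matrix and their inverses are bounded by a fixed, sufficiently large constant. Then, for large $k$ and $m$, the worst amplification of the error after $k$ steps has the exact order
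\[
(\log\min\{k,m\})^{\beta},\qquad \beta=\frac1\pi\arcsin\frac{\kappa-1}{\kappa+1}.
\]
A single convergent problem attains the order $(\log m)^\beta$ for every shift. If the inequality is required only at the eigenvectors, the amplification can be exponential in $m$.
\end{abstract}

\section{Introduction}

For a linear system $\cA{\bf x}={\bf f}$ whose matrix has a positive definite Hermitian part, Bai, Yin and Su \cite{BYS} proposed the shift-splitting (SS) iteration
\[
(\alpha I+\cA){\bf x}^{(k+1)}=(\alpha I-\cA){\bf x}^{(k)}+2{\bf f},\qquad \alpha>0,
\]
and the preconditioner $P_{SS}=\alpha I+\cA$. In $k$ steps the error is multiplied by $M_\alpha^k$, where
\[
M_\alpha=(\alpha I+\cA)^{-1}(\alpha I-\cA).
\]
Cao, Du and Niu \cite{CDN} carried the method over to classical saddle point problems, and versions with two parameters were studied in \cite{CM,SMH}. In the settings of \cite{BYS,CDN} one has $\|M_\alpha\|_2\le1$, so the error never grows.

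Wu and Salkuyeh \cite{WS} applied the method to the asymmetric saddle point matrix
\begin{equation}\label{eq:A}
\cA=\begin{bmatrix}A&B^T\\-C&0\end{bmatrix},
\end{equation}
where $A\in\R^{n\times n}$ is symmetric positive definite (SPD) and $B,C\in\R^{m\times n}$ have rank $m$. For a unit vector $x\in\C^n$, write
\[
a(x)=x^*Ax,\qquad s(x)=\Re(x^*B^TCx),\qquad t(x)=\Im(x^*B^TCx).
\]
Theorem 1 of \cite{WS} gives $\rho(M_\alpha)<1$ if $s(x)>0$ and $|t(x)|<a(x)\sqrt{s(x)}$ whenever $[x;y]$ is an eigenvector of $M_\alpha$. In mechanics this condition is known as Metelitsyn's inequality \cite{KS}. If $C$ is a positive multiple of $B$, rescaling $y$ makes $M_\alpha$ a contraction again. For general $C$, the theorem gives no bound on $\|M_\alpha^k\|_2$, and Example \ref{ex:exp} below shows that this norm can be exponentially large in $m$.

Since the eigenvectors are unknown, the natural way to verify the condition is to prove it for all vectors. We therefore assume, with a margin $0\le\delta<1$, that
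\begin{equation}\label{eq:H}
t(x)^2\le(1-\delta)\,a(x)^2s(x)\qquad\text{for all unit vectors }x\in\C^n.
\end{equation}
This covers $C=WB$ for every SPD matrix $W$. To exclude growth caused by scaling or ill-conditioning, we fix $\kappa>1$ and $L\ge1$ and assume that $\cA$ is nonsingular with
\begin{equation}\label{eq:L}
\cond(A)\le\kappa,\qquad \|\cA\|_2,\ \|\cA^{-1}\|_2,\ \|A^{-1}\|_2\le L .
\end{equation}

For $1/L\le\alpha\le L$, these assumptions imply the Kreiss resolvent condition for $M_\alpha$ (see Lemma \ref{lem:basic} and \eqref{eq:F}). The best general bounds that we know of then give $\|M_\alpha^k\|_2=O(n+m)$, by Spijker \cite{Sp}, and $O(k^{1-c})$ for some $c>0$, by Arnold \cite{Ar}. The Kreiss condition alone permits growth like a power of the dimension \cite{STW,Ni}. Even with a constant close to one, it permits growth faster than every power of the logarithm of the dimension \cite{CTY}. On the other hand, when $A$ is a multiple of $I$, condition \eqref{eq:H} places the numerical range of $B^TC$ in a parabola, where Crouzeix \cite{Cr} obtained estimates independent of the dimension.

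We show that the worst case under \eqref{eq:H} and \eqref{eq:L} is unbounded, and we find its order. Put
\[
\beta=\frac1\pi\arcsin\frac{\kappa-1}{\kappa+1}\in\Big(0,\frac12\Big).
\]
For $1/L\le\alpha\le L$, Theorem \ref{thm:up} gives
\[
\|M_\alpha^k\|_2\le c_1\big(\log(1+\min\{k,m\})\big)^\beta e^{-c_2\delta k},
\]
with constants depending only on $\kappa$ and $L$. Theorem \ref{thm:low} gives a lower bound of the same form when $L$ and $\min\{k,m\}$ are large enough and $\delta$ is small enough. For instance, $\kappa=3$ gives the exact exponent $1/6$.

Several earlier ideas enter the proofs. The upper bound uses the theorem of Crouzeix and Palencia \cite{CP}, an analytic multiplier in the manner of Helson and Szeg\H o \cite{HS}, and van Casteren's passage from mean square bounds to power bounds \cite{vC}. Lemma \ref{lem:sector} is an operator analogue of Szeg\H o's Markov inequality at a corner \cite{Sz}. The lower bound uses geometrically spaced scales, as in McIntosh's counterexample \cite{Mc}, and exponentials in $L^2$ with a power weight, as in \cite{STW,Ni}. Its closest relative is Schwenninger's logarithmic lower bound for the $H^\infty$ calculus \cite{Sc}. The semigroups in \cite{Sc} are bounded, whereas here the powers themselves must grow while \eqref{eq:H} holds.

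The notation is as follows. Norms of vectors and matrices are Euclidean, $\rho(X)$ is the spectral radius, and $W(X)$ is the numerical range. For a square matrix, $\Re X=(X+X^*)/2$ and $\Im X=(X-X^*)/(2i)$, and $\preceq$ is the order on Hermitian matrices. The unit circle $\T$ carries the normalized arc length $\mu$. The constants $c,K>0$ may change from line to line. Unless stated otherwise, they and the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$ and $L$.

Section \ref{sec:up} proves the error bound. Section \ref{sec:low} constructs the examples that show it to be sharp, and Section \ref{sec:end} concludes the paper.

\section{The error bound for the shift-splitting method}\label{sec:up}

We begin with two lemmas on operators in a complex Hilbert space.

\begin{lemma}[\cite{CP}]\label{lem:CP}
If $\cW$ is a bounded operator and $f$ is holomorphic near the closure of $W(\cW)$, then $\|f(\cW)\|\le(1+\sqrt2)\sup_{W(\cW)}|f|$.
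\end{lemma}

\begin{lemma}\label{lem:sector}
Let $\Sigma$ be a closed sector with vertex $0$ and opening $\pi\beta$, and let $K\ge1$ and $N\ge2$. Suppose that
\[
\|\cW^j\|\le N^KK^j\quad(j\ge0),\qquad \dist(w,\Sigma)\le K(1+|w|^{1/2})\quad(w\in W(\cW)).
\]
Then $\|\cW\|\le K'(\log N)^\beta$, where $K'$ depends only on $K$ and $\beta$.
\end{lemma}
\begin{proof}
All constants in this proof depend only on $K$ and $\beta$. After a rotation, $\Sigma=\{|\arg w|\le\pi\beta/2\}$. Let $D$ be the union of the disc $|w|\le2K$ and the set where $\dist(w,\Sigma)\le K(1+|w|^{1/2})$. Choose $b_1>0$ with $\Re(w+b_1)\ge1$ on $D$. On $D$ we have
\[
|\arg(w+b_1)|\le\pi\beta/2+O(|w+b_1|^{-1/2}),
\]
so $\sqrt{w+b_1}$ stays within a bounded distance of the sector $|\arg w|\le\pi\beta/4$. Adding a large constant $b_2\ge\sqrt{b_1}$ moves it into the interior of that sector. Hence
\[
\Phi(w)=(\sqrt{w+b_1}+b_2)^{-2/\beta}
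\]
satisfies $\Re\Phi>0$ and $|\Phi(w)|\le|w|^{-1/\beta}$ on $D$. By compactness, $\Re\Phi\ge c>0$ on the disc.

Put $\tau=(K/c)\log N$ and $h(w)=we^{-\tau\Phi(w)}$. On the disc, $|h|\le2KN^{-K}$. Cauchy's estimates and the Taylor series of $h$ then give $\|h(\cW)\|\le4K$. On $D$,
\[
|w-h(w)|\le\min\{2|w|,\ \tau|w|^{1-1/\beta}\}\le2\tau^\beta .
\]
Lemma \ref{lem:CP} gives $\|\cW-h(\cW)\|\le5\tau^\beta$, and the claim follows.
\end{proof}

In the rest of this section, \eqref{eq:H} and \eqref{eq:L} are assumed. Put
\[
G=B^TC,\qquad Q(\lambda)=\lambda^2I+\lambda A+G,\qquad R(\lambda)=(\lambda I+\cA)^{-1}.
\]
If $\lambda\ne0$ and $Q(\lambda)$ is nonsingular, multiplication by $\lambda I+\cA$ verifies that
\begin{equation}\label{eq:R}
R(\lambda)=\begin{bmatrix}\lambda I\\C\end{bmatrix}Q(\lambda)^{-1}\begin{bmatrix}I&-\lambda^{-1}B^T\end{bmatrix}+\begin{bmatrix}0&0\\0&\lambda^{-1}I\end{bmatrix}.
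\end{equation}
Neumann series give
\begin{equation}\label{eq:out}
\|R(\lambda)\|\lesssim(1+|\lambda|)^{-1}\qquad\text{if }|\lambda|\le1/(2L)\text{ or }|\lambda|\ge2L.
\end{equation}

\begin{lemma}\label{lem:basic}
For a unit vector $x$, both roots of $x^*Q(\lambda)x$ lie in the closed left half-plane. For $\Re\lambda>0$,
\[
|x^*Q(\lambda)x|\ge|\lambda|\,\Re\lambda,\qquad \|R(\lambda)\|\lesssim1/\Re\lambda .
\]
If $\delta>0$, then also $\|R(i\omega)\|\lesssim\delta^{-1}(1+|\omega|)^{-1}$ for all real $\omega$.
\end{lemma}
\begin{proof}
We have $x^*Q(\lambda)x=\lambda^2+a\lambda+s+it$. If $p+iq$ is a root, then
\begin{equation}\label{eq:root}
s=q^2-p(p+a),\qquad t=-q(2p+a).
\end{equation}
Thus $p>0$ would give $t^2\ge a^2q^2>a^2s$, contrary to \eqref{eq:H}.

Let $\Re\lambda>0$. Both roots are at distance at least $\Re\lambda$ from $\lambda$. Their imaginary parts are opposite, so one of them is at distance at least $|\lambda|$. This proves the first inequality. The second follows from \eqref{eq:R} and \eqref{eq:out}.

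Finally, let $1/(2L)\le|\omega|\le2L$ and $d=|x^*Q(i\omega)x|$. Then $s=\omega^2+O(d)$ and $t^2=a^2\omega^2+O(d)$. By \eqref{eq:H}, $\delta a^2\omega^2\lesssim d$. Hence $\|Q(i\omega)^{-1}\|\lesssim1/\delta$, and we use \eqref{eq:R} and \eqref{eq:out} again.
\end{proof}

The next lemma is the reason why the error bound involves $m$ and not $n$.

\begin{lemma}\label{lem:poles}
There is a set $Z\subset\C$ of $O(m)$ points such that
\[
\|R(\lambda)\|\lesssim\frac{m}{\min\{1,\dist(\lambda,Z)\}}\qquad(\Re\lambda>0).
\]
\end{lemma}
\begin{proof}
Put $b=1/(8L)$, $\cA_1=\diag(A,I)$ and $X(\lambda)=(\lambda I+\cA)(\lambda I+\cA_1)^{-1}$. For $\Re\lambda\ge-3b$ we have $\|X\|\lesssim1$. Since $X-I$ has rank at most $2m$, at most $2m$ singular values of $X$ exceed $1$. Therefore
\[
h=\det X\qquad\text{and}\qquad hR=(\lambda I+\cA_1)^{-1}\operatorname{adj}X
\]
are holomorphic and bounded by $e^{Km}$ in this half-plane. Lemma \ref{lem:basic} gives $\|X(1)^{-1}\|\lesssim1$, and the same reasoning yields $|h(1)|\ge e^{-Km}$.

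The zeros of $h$ satisfy $|\lambda|\le L$ and $\Re\lambda\le0$. Let $p_1,\dots,p_l$ be those with real part greater than $-2b$, repeated by multiplicity, and let $Z$ be the set of these points. They lie in a fixed compact subset of $\{\Re\lambda>-3b\}$, so Jensen's inequality gives $l\lesssim m$.

Put $q(\lambda)=\prod_j(\lambda-p_j)$. By the maximum principle, $|h/q|\le e^{Km}$ for $\Re\lambda\ge-3b$. The function $h/q$ has no zeros for $\Re\lambda>-2b$, and $|h(1)/q(1)|\ge e^{-Km}$. Harnack's inequality gives $|h/q|\ge e^{-Km}$ on the segment $\Re\lambda=-b$, $|\lambda|\le2L$. Hence $\|qR\|\le e^{Km}$ on that segment.

Fix $\lambda_0$ with $\Re\lambda_0>0$ and put $d=\min\{1,\dist(\lambda_0,Z)\}/m$. If $\Re\lambda_0\ge d$, use Lemma \ref{lem:basic}. Otherwise let
\[
g(\lambda)=\prod_{j=1}^l\frac{\lambda-p_j}{\lambda+\bar p_j-2d}.
\]
In the strip $-b\le\Re\lambda\le d$ we have $|g|\le1$, and $gR$ is holomorphic and bounded. Its norm is at most $e^{Km}$ on the left edge, by the preceding paragraph and \eqref{eq:out}, and is $O(1/d)$ on the right edge. In the three lines theorem at $\lambda_0$, the left edge has weight at most $d/b\lesssim1/m$. Thus $\|g(\lambda_0)R(\lambda_0)\|\lesssim1/d$. Finally, $|\lambda_0+\bar p_j-2d|\le|\lambda_0-p_j|+2d$, so $|g(\lambda_0)|^{-1}\le(1+2/m)^l\lesssim1$.
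\end{proof}

Now let $1/L\le\alpha\le L$ and $\lambda(z)=\alpha(1-z)/(1+z)$. For $|z|<1$,
\begin{equation}\label{eq:F}
F(z):=(I-zM_\alpha)^{-1}=\frac{\alpha+\lambda(z)}{2\alpha}\,R(\lambda(z))\,(\alpha I+\cA).
\end{equation}
We shall estimate $F$ in mean square on the circle of radius $r=1-\eps$. Here $0<\eps\le\eps_0$, and $\eps_0\le1/2$ is a small constant depending only on $L$. For $z\in\T\setminus\{-1\}$ define the real number $\omega=\omega_z$ by $\lambda(z)=i\omega_z$. Put
\[
\lambda_z=\lambda(rz),\qquad Q_z=Q(\lambda_z),\qquad \Gamma=\{z\in\T:\ 1/(4L)\le\omega_z\le4L\}.
\]
For $z,w\in\Gamma$ we have
\[
\lambda_z=i\omega_z+O(\eps),\quad |\lambda_z|\asymp1,\quad |\lambda_z-\lambda_w|\asymp|z-w|,\quad \|Q_z\|\lesssim1,\quad \|Q_z^{-1}\|\lesssim1/\eps .
\]
We take $\eps_0$ so small that \eqref{eq:out} applies to $\lambda_z$ whenever $z\in\T$ and $z,\bar z\notin\Gamma$.

\begin{lemma}\label{lem:psi}
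There is an entire function $\psi$ without zeros such that $P_z:=\Re(\psi(z)Q_z)/|\psi(z)|$ satisfies $P_z\succeq0$ on $\T$ and $P_z\succeq c\eps I$ on $\Gamma$. Moreover,
\begin{equation}\label{eq:osc}
|\psi(z)/\psi(w)|\le(2+|z-w|/\eps)^K\qquad(z,w\in\T).
\end{equation}
\end{lemma}
\begin{proof}
Put $r'=1-\eps/2$. For $|z|\le r'$, write $\lambda=\lambda(z)$ and let $p(z)$ be the point of the convex set $W(Q(\lambda))$ nearest to $0$. The function $p$ is continuous, and $|p|\ge|\lambda|\Re\lambda>0$. Hence $p=|p|e^{-i\varphi}$ with $\varphi$ real and continuous, and
\[
\Re(e^{i\varphi}Q(\lambda))\succeq|\lambda|(\Re\lambda)I .
\]
For a fixed unit vector $x$, the function $x^*Q(\lambda)x$ is a product of two factors with positive real parts. It therefore has a continuous argument in $(-\pi,\pi)$. After subtracting a multiple of $2\pi$, we get $|\varphi|<3\pi/2$.

On $|z|=r'$ we have $\Re\lambda\ge\alpha\eps/8$. Approximate $\varphi$ uniformly on this circle by the imaginary part of a polynomial $g$, so closely that
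\[
|\Im g|\le2\pi,\qquad \Re(e^gQ(\lambda))\succeq c\eps|e^g\lambda|I .
\]
Both inequalities persist inside the circle. For the second, note that the quadratic form on the left is harmonic and the one on the right is subharmonic. Then $\psi(z)=e^{g(rz)}$ has the required positivity.

The bound on $\Im g$ implies $|g'(z)|\lesssim1/(r'-|z|)$. Integrate $g'$ from $rz$ radially inwards by $|z-w|/4$, then along a circular arc, and then radially out to $rw$. This gives $|g(rz)-g(rw)|\lesssim\log(2+|z-w|/\eps)$, which is \eqref{eq:osc}.
\end{proof}

For $\xi\in L^2(\Gamma;\C^n)$, extended by zero to $\T$, define
\[
\zeta(z)=\sqrt\eps\,Q_z^{-*}\xi(z).
\]
At each point of $\Gamma$ we have $c\eps\|\zeta\|^2\le\zeta^*P_z\zeta\le|\zeta^*Q_z\zeta|\le\sqrt\eps\|\xi\|\|\zeta\|$. With $\nu=\bar\psi/|\psi|$, we also have
\begin{equation}\label{eq:Qz}
Q_z\zeta=2\nu P_z\zeta-\nu^2\sqrt\eps\,\xi .
\end{equation}
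Consequently, pointwise on $\Gamma$,
\begin{equation}\label{eq:pt}
\sqrt\eps\|\zeta\|\lesssim\|\xi\|,\qquad \zeta^*P_z\zeta\le|\zeta^*Q_z\zeta|\lesssim\|\xi\|^2,\qquad \|Q_z\zeta\|+\|Q_z^*\zeta\|\lesssim\|\xi\| .
\end{equation}
Let $\cK$ be the integral operator on $L^2(\Gamma;\C^n)$ with kernel
\[
\cK(z,w)=\eps\,Q_z^{-1}\big(A-i(\omega_z+\omega_w)I\big)Q_w^{-*}.
\]
The next two lemmas supply the two hypotheses of Lemma \ref{lem:sector}.

\begin{lemma}\label{lem:K}
\emph{(i)} We have $\cK=\cK_0+\cK_1$, where $\cK_0$ has norm $O(1)$ on $L^2(\Gamma,|\psi|d\mu)$ and $\cK_1$ has norm $O(1)$ on $L^2(\Gamma,d\mu)$.

\emph{(ii)} If $z,w\in\Gamma$ and $|z-w|\ge\eps$, then $\|\cK(z,w)\|\lesssim(\eps|z-w|)^{-1/2}$.
\end{lemma}
\begin{proof}
Define $\cK'(z,w)=\eps Q_z^{-1}(A+(\bar\lambda_z+\bar\lambda_w)I)Q_w^{-*}$. This kernel differs from $\cK(z,w)$ by $O(1)$, so it suffices to treat $\cK'$. Note that
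\begin{equation}\label{eq:dd}
Q_z^*-Q_w^*=(\bar\lambda_z-\bar\lambda_w)\big(A+(\bar\lambda_z+\bar\lambda_w)I\big).
\end{equation}

(i) Let $\Pi$ be the orthogonal projection of $L^2(\T;\C^n)$ onto the Hardy space $H^2$, and put $\zeta_+=\Pi\zeta$. Write $\|\cdot\|_\psi$ for the norm of $L^2(\Gamma,|\psi|d\mu)$. Since $\psi Q_z\zeta_+\in H^2$,
\[
\mathcal E:=\Re\int_\T\psi\,\zeta_+^*Q_z\zeta_+\,d\mu=\Re\int_\T\psi\,\zeta^*Q_z\zeta_+\,d\mu\le\sqrt\eps\,\|\xi\|_\psi\|\zeta_+\|_\psi .
\]
Lemma \ref{lem:psi} gives $\mathcal E\ge c\eps\|\zeta_+\|_\psi^2$, and hence $\mathcal E\lesssim\|\xi\|_\psi^2$. The function $y=Q_z^{-1}Q_z^*\zeta_+$ satisfies
\[
y^*Q_zy=y^*Q_z^*\zeta_+=\zeta_+^*Q_z\zeta_+ .
\]
So Lemma \ref{lem:psi} also gives $\mathcal E\ge c\eps\|y\|_\psi^2$. Thus the operator $\mathcal V\xi=\sqrt\eps\,y|_\Gamma$ has norm $O(1)$ in the weighted space.

By the Cauchy integral formula for $\Pi$,
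\[
Q_z^*\zeta_+(z)=\sqrt\eps\,(\Pi\xi)(z)+\int_\Gamma\frac{Q_z^*-Q_w^*}{1-z\bar w}\,\zeta(w)\,d\mu(w).
\]
Also
\[
\frac{\bar\lambda_z-\bar\lambda_w}{1-z\bar w}=q_1(z)q_2(w),\qquad q_1(z)=\frac{-2\alpha r\bar z}{1+r\bar z},\quad q_2(w)=\frac1{1+r\bar w},
\]
and $|q_1|\asymp|q_2|\asymp1$ on $\Gamma$. By \eqref{eq:dd}, $\mathcal V=q_1\cK'q_2+\eps Q_z^{-1}\Pi$ on $\Gamma$. The last term has norm $O(1)$ in the unweighted space. We may therefore take $\cK_0=q_1^{-1}\mathcal Vq_2^{-1}$.

(ii) Let $\xi_1,\xi_2$ be unit vectors, $\zeta_1=\sqrt\eps Q_z^{-*}\xi_1$ and $\zeta_2=\sqrt\eps Q_w^{-*}\xi_2$. By \eqref{eq:Qz}, \eqref{eq:pt} and \eqref{eq:dd},
\[
|\lambda_z-\lambda_w|\,|\xi_1^*\cK'(z,w)\xi_2|=|\zeta_1^*(Q_z^*-Q_w^*)\zeta_2|\le2|\zeta_1^*P_z\zeta_2|+O(1).
\]
Here $\zeta_1^*P_z\zeta_1\lesssim1$, and
\[
\zeta_2^*P_z\zeta_2\le|\zeta_2^*Q_w\zeta_2|+\|Q_z-Q_w\|\|\zeta_2\|^2\lesssim|z-w|/\eps .
\]
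The Cauchy--Schwarz inequality for $P_z$ gives the claim.
\end{proof}

Put $a_1=\lambda_{\min}(A)$, $a_2=\kappa a_1$, $\chi(z)=a_2+2i\omega_z$, and $\Sigma=\{w:-\pi\beta\le\arg w\le0\}\cup\{0\}$.

\begin{lemma}\label{lem:W}
Let $\xi$ have norm one in $L^2(\Gamma;\C^n)$. Put $u=\int\zeta\,d\mu$ and $\gamma=\langle\chi\cK\xi,\xi\rangle$. Then
\[
\|u\|^2\lesssim1+|\gamma|,\qquad \dist(\gamma,\Sigma)\lesssim1+|\gamma|^{1/2}.
\]
\end{lemma}
\begin{proof}
Write $\approx$ for equality up to $O(1+\|u\|)$. Below, $g$ and $h$ are real functions on $[1/(4L),4L]$ whose maximum moduli and Lipschitz constants are $O(1)$. We extend them to $\R$ by constants and put $u_g=\int g(\omega)\zeta\,d\mu$. We claim that
\begin{equation}\label{eq:gh}
u_h^*Yu_g\approx u^*Yu_{gh}\qquad\text{for }Y=I\text{ and }Y=A.
\end{equation}

On $\Gamma$ we have $Q_z=(\Re G-\omega^2I)+i(\omega A+\Im G)+O(\eps)$. Hence \eqref{eq:pt} gives
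\[
\|(\Re G-\omega^2I)\zeta\|+\|(\omega A+\Im G)\zeta\|\lesssim\|\xi\|
\]
pointwise. By \eqref{eq:H}, $\Re G\succeq0$. Take $\Lambda=(\Re G)^{1/2}$ if $Y=I$, and $\Lambda=-A^{-1}\Im G$ if $Y=A$. In both cases $\|(\Lambda-\omega I)\zeta\|\lesssim\|\xi\|$, and $\Lambda$ is self-adjoint in the inner product defined by $Y$. The spectral theorem gives $\|(g(\Lambda)-g(\omega)I)\zeta\|\lesssim\|\xi\|$, so $u_g=g(\Lambda)u+O(1)$. Both sides of \eqref{eq:gh} are therefore $\approx u^*Y(gh)(\Lambda)u$. This proves the claim.

By linearity, \eqref{eq:gh} also holds for the positive semidefinite matrices
\[
Y_1=\frac{a_2I-A}{a_2-a_1},\qquad Y_2=I-Y_1 .
\]
Expanding in monomials and using \eqref{eq:gh}, we get
\begin{align*}
\gamma&=\iint(a_2+2i\omega_z)\,\zeta(z)^*\big(A-i(\omega_z+\omega_w)I\big)\zeta(w)\,d\mu(w)\,d\mu(z)\\
&\approx u^*\int(a_2+2i\omega)(A-2i\omega I)\zeta\,d\mu .
\end{align*}
The definition of $\beta$ says that $2\sqrt{a_1a_2}-i(a_2-a_1)=(a_1+a_2)e^{-i\pi\beta}$. Since $A=a_1Y_1+a_2Y_2$, it follows that
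\[
(a_2+2i\omega)(A-2i\omega I)=e^{-i\pi\beta}g_1^2Y_1+g_2^2Y_2+g_3^2Y_1,
\]
where $g_1=\sqrt{2\omega(a_1+a_2)}$, $g_2=\sqrt{a_2^2+4\omega^2}$ and $g_3=2\omega-\sqrt{a_1a_2}$. Using \eqref{eq:gh} again,
\[
\gamma\approx e^{-i\pi\beta}u_{g_1}^*Y_1u_{g_1}+u_{g_2}^*Y_2u_{g_2}+u_{g_3}^*Y_1u_{g_3}\in\Sigma .
\]

Choose $c$ with $g_1^2,g_2^2\ge2c$, and put $h_j=(g_j^2-c)^{1/2}$ for $j=1,2$. Then $u_{g_j}^*Y_ju_{g_j}\approx c\,u^*Y_ju+u_{h_j}^*Y_ju_{h_j}$. Hence
\[
\Re\gamma\ge c\cos(\pi\beta)\|u\|^2-O(1+\|u\|).
\]
This proves the first assertion. The second follows from $\dist(\gamma,\Sigma)\lesssim1+\|u\|$.
\end{proof}

\begin{lemma}\label{lem:sq}
Let $N=1+\min\{m,1/\eps\}$. For every ${\bf f}\in\C^{n+m}$,
\[
\eps\int_\T\big(\|F(rz){\bf f}\|^2+\|F(rz)^*{\bf f}\|^2\big)\,d\mu(z)\lesssim(\log N)^\beta\|{\bf f}\|^2 .
\]
\end{lemma}
\begin{proof}
The matrix $\cA^T$ has the form \eqref{eq:A} with $(B,C)$ replaced by $(-C,-B)$, and it satisfies \eqref{eq:H} and \eqref{eq:L}. So it is enough to treat the first term. By \eqref{eq:R}, \eqref{eq:out}, \eqref{eq:F} and complex conjugation, it suffices to prove
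\begin{equation}\label{eq:goal}
\eps\int_\Gamma\|Q_z^{-1}f\|^2d\mu\lesssim(\log N)^\beta\|f\|^2\qquad(f\in\C^n).
\end{equation}

If $N^3\eps\ge1$, let $E=\Gamma$. Otherwise $N=m+1$, and we let
\[
E=\{z\in\Gamma:\dist(\lambda_z,Z)\le N^3\eps\},
\]
with $Z$ from Lemma \ref{lem:poles}. By \eqref{eq:R}, $\|Q_z^{-1}\|\lesssim\|R(\lambda_z)\|$ on $\Gamma$. In the second case, that lemma therefore gives
\[
\eps\int_{\Gamma\setminus E}\|Q_z^{-1}\|^2d\mu\lesssim\eps m^2\Big(1+\frac{m}{N^3\eps}\Big)\lesssim1 .
\]

In both cases $E$ is covered by $O(N)$ arcs of length $O(N^3\eps)$, so $\mu(E)\lesssim N^4\eps$. Join two arcs whenever their distance is less than $N^8\eps$. This divides $E$ into sets $E_l$ of diameter $O(N^9\eps)$, at mutual distances at least $N^8\eps$.

Let $\cW$ be the direct sum of the compressions of $\chi\cK_0$ to the spaces $L^2(E_l;\C^n)$. Each summand has norm $O(1)$ with the weight $|\psi|$. By \eqref{eq:osc}, this weight varies on $E_l$ by a factor of at most $N^K$. Therefore, in the unweighted norm,
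\[
\|\cW^j\|\le N^KK^j\qquad(j\ge0).
\]

Between different sets $E_l$, the kernel of $\cK$ is $O(1/(N^4\eps))$ by Lemma \ref{lem:K}(ii). This part of the kernel defines an operator of norm $O(1)$ on $L^2(E;\C^n)$. Together with Lemma \ref{lem:K}(i), this shows that
\[
\langle\cW\xi,\xi\rangle=\langle\chi\cK\xi,\xi\rangle+O(1)
\]
for every $\xi$ of norm one supported in $E$. By Lemma \ref{lem:W}, the operator $\cW$ satisfies the hypotheses of Lemma \ref{lem:sector}. Thus $\|\cW\|\lesssim(\log N)^\beta$.

Lemma \ref{lem:W} now gives $\|u\|^2\lesssim(\log N)^\beta$ for all these $\xi$. The adjoint of the map $\xi\mapsto u$ is $f\mapsto\sqrt\eps\,Q_z^{-1}f|_E$. This proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:up}
Let $\kappa>1$ and $L\ge1$. There are $c_1,c_2>0$, depending only on $\kappa$ and $L$, with the following property. If the matrix \eqref{eq:A} satisfies \eqref{eq:H} and \eqref{eq:L}, and $1/L\le\alpha\le L$, then
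\[
\|M_\alpha^k\|\le c_1\big(\log(1+\min\{k,m\})\big)^\beta e^{-c_2\delta k}\qquad(k\ge1).
\]
\end{theorem}
\begin{proof}
Let ${\bf f},{\bf g}$ be unit vectors, and let $r_1>0$ satisfy $r_1\rho(M_\alpha)<1$. The Cauchy--Schwarz inequality and Parseval's identity give
\begin{align}
(k+1)r_1^k|\langle M_\alpha^k{\bf f},{\bf g}\rangle|&=\Big|\sum_{j=0}^k\langle(r_1M_\alpha)^j{\bf f},(r_1M_\alpha^*)^{k-j}{\bf g}\rangle\Big|\notag\\
&\le\Big(\int_\T\|F(r_1z){\bf f}\|^2d\mu\int_\T\|F(r_1z)^*{\bf g}\|^2d\mu\Big)^{1/2}.\label{eq:vC}
\end{align}
Take $\eps=\eps_0\max\{1/k,\delta\}$. Then $k\eps\ge\eps_0$, and the number $N$ of Lemma \ref{lem:sq} satisfies $\log N\lesssim\log(1+\min\{k,m\})$.

If $\delta k\le1$, choose $r_1=r$. Since $r^k\gtrsim1$, the theorem follows from Lemma \ref{lem:sq} and \eqref{eq:vC}.

If $\delta k>1$, Lemma \ref{lem:basic} and \eqref{eq:F} give $\rho(M_\alpha)<1$ and $\|F(z)\|\lesssim1/\delta$ on $\T$. Also $M_\alpha=2\alpha R(\alpha)-I$ has norm $O(1)$. By a Neumann series, $F$ exists and is $O(1/\delta)$ for $1\le|z|\le r_1:=e^{c_2\delta}$, provided that $c_2$ is small. For $z\in\T$,
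\[
F(r_1z)=\big(I+(r_1-r)zM_\alpha F(r_1z)\big)F(rz).
\]
The two factors commute, and the first has norm $O(1)$ because $r_1-r\lesssim\delta$. Hence the estimate of Lemma \ref{lem:sq} holds with $F(r_1z)$ in place of $F(rz)$, and \eqref{eq:vC} gives the theorem.
\end{proof}

\section{Worst-case examples}\label{sec:low}

In Lemmas \ref{lem:model} and \ref{lem:ex}, constants depend only on $\kappa$. Put $\phi=\arg(\sqrt\kappa+i)$. Then $\phi+\pi\beta=\pi/2-\phi$, and for real $a$,
\begin{equation}\label{eq:phi}
\kappa^{-1/2}\le a\le\kappa^{1/2}\quad\Longleftrightarrow\quad\phi\le\arg(a+i)\le\phi+\pi\beta .
\end{equation}

The construction uses $J$ groups of weakly damped oscillators. The frequencies in each group are equally spaced, so each group returns close to its initial state at time $2\pi$, up to a phase that we can prescribe. The groups are coupled through a Toeplitz matrix whose symbol has a zero and a singularity. The phases move the state from the zero to the singularity.

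\begin{lemma}\label{lem:model}
For every $J\ge1$ there are complex matrices $A_0=A_0^*$ and $T$ of order $(4^J-1)/3$ such that
\[
\kappa^{-1/2}I\preceq A_0\preceq\kappa^{1/2}I,\qquad\|T\|\lesssim5^J,\qquad\|e^{-2\pi T}\|\gtrsim J^\beta,
\]
and the numerical range of $e^{-i\phi}(A_0+iI)T$ lies in the closed first quadrant.
\end{lemma}
\begin{proof}
\emph{The coupling.} Put $\theta=10^{-3}$, $z_0=e^{2i\theta}$ and
\[
v(z)=\Big(\cos\theta+i\sin\theta\,\frac{1+z}{1-z}\Big)^\beta=\sum_{l\ge0}v_lz^l\qquad(|z|<1).
\]
The expression in parentheses equals $e^{-i\theta}(z_0-z)/(1-z)$ and lies in the upper half-plane. Hence
\[
0\le\arg v\le\pi\beta,\qquad|v(z)|=|z-z_0|^\beta|z-1|^{-\beta},
\]
and $v,1/v\in H^1$. For $|z|\le1/2$ the expression in parentheses is within $4\theta$ of $1$, and so is $v(z)$.

We work in $\bigoplus_{j=0}^{J-1}\C^{n_j}$, where $n_j=4^j$. Let $e_j$ be the unit vector of the $j$th summand with all entries equal to $n_j^{-1/2}$. Define $V$ by
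\[
Ve_j=\sum_{l=j}^{J-1}v_{l-j}e_l,
\]
with $V=I$ on the orthogonal complement of these vectors. Write $x_j=e_j^*x$ and $\hat x(z)=\sum_jx_jz^j$. Then
\begin{equation}\label{eq:V}
x^*Vx=\int_\T v|\hat x|^2d\mu+\Big(\|x\|^2-\sum_j|x_j|^2\Big).
\end{equation}
For $x\ne0$ this number is nonzero and has its argument in $[0,\pi\beta]$. The Taylor coefficients of $v$ and $1/v$ are bounded, so $\|V\|,\|V^{-1}\|\lesssim J$.

\emph{The oscillators.} Choose $\gamma_j\in[0,1)$ with $e^{-2\pi i\gamma_j}=z_0^j$. On the $j$th summand put
\[
\Omega_j=\diag(n_j+l+\gamma_j)_{l=0}^{n_j-1},\qquad f_j=\Omega_je_j/n_j,\qquad H_j=n_j(e_je_j^*+f_jf_j^*).
\]
Let $\Omega$ and $H$ be the direct sums of these blocks, and let $T_0=i\Omega+8\theta H$. The entries of $f_j$ are at most $2n_j^{-1/2}$, so $H\preceq5\Omega$. From
\[
e_j^*T_0x=in_jf_j^*x+8\theta n_j\big(e_j^*x+(e_j^*f_j)f_j^*x\big)
\]
we obtain $\sum_j4^{-j}|e_j^*T_0x|^2\le4x^*Hx$. Also $\sum_l4^l|x_l|^2\le x^*Hx$. If $v'_l$ are the Taylor coefficients of $v-1$, then
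\[
x^*(V-I)T_0x=\sum_{l\ge j}v'_{l-j}2^{j-l}\;\overline{(2^lx_l)}\;(2^{-j}e_j^*T_0x).
\]
The matrix in this sum is a section of the Toeplitz operator with symbol $v(z/2)-1$, so its norm is at most $4\theta$. Hence
\[
|x^*(V-I)T_0x|\le8\theta\,x^*Hx=\Re(x^*T_0x)\le\Im(x^*T_0x).
\]
It follows that $W(VT_0)$ lies in the closed first quadrant.

\emph{The return at time $2\pi$.} Fix $j$, and put $p(\tau)=e^{-\tau T_0}e_j$ and $q(\tau)=e^{-i\tau\Omega}e_j$. The identity $(\|p\|^2)'=-16\theta p^*Hp$ and Parseval's identity give, respectively,
\[
\int_0^{2\pi}p^*Hp\,d\tau\le\frac1{16\theta},\qquad\int_0^{2\pi}q^*Hq\,d\tau\le10\pi .
\]
Since $(q^*p)'=-8\theta q^*Hp$ and $q(2\pi)=z_0^je_j$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:ret}
|\bar z_0^{\,j}e_j^*e^{-2\pi T_0}e_j-1|\le\sqrt{40\pi\theta}<1/2 .
\end{equation}

Now take $x=\sum_j\bar z_0^{\,j}e_j$ and $y=e^{-2\pi T_0}x$. On $\T$ we have $|\hat x(z)|\le\min\{J,2/|z-z_0|\}$. So \eqref{eq:V} gives
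\[
|x^*Vx|\lesssim J^{1-\beta}.
\]
Since $T_0$ is block diagonal, \eqref{eq:ret} says that $|y_j-1|<1/2$. For $z=e^{-i\tau}$ with $0<\tau\le1/(4J)$, we therefore have $|\hat y(z)|\ge J/4$. On the same arc, $\Re v\ge\cos(\pi\beta)|v|\gtrsim J^\beta$. So \eqref{eq:V} gives
\[
|y^*Vy|\gtrsim J^{1+\beta}.
\]

\emph{Normalization.} Write $e^{i\phi}V=X+iY$ with $X$ and $Y$ Hermitian. By \eqref{eq:phi} and \eqref{eq:V}, $Y$ is positive definite, $\kappa^{-1/2}Y\preceq X\preceq\kappa^{1/2}Y$, and $w^*Yw\asymp|w^*Vw|$ for all vectors $w$. Put
\[
A_0=Y^{-1/2}XY^{-1/2},\qquad T=Y^{1/2}T_0Y^{-1/2}.
\]
Then $A_0$ satisfies the required bounds, and $e^{-i\phi}(A_0+iI)T=Y^{-1/2}VT_0Y^{-1/2}$ has the required numerical range. Moreover,
\[
\|e^{-2\pi T}\|^2\ge\frac{y^*Yy}{x^*Yx}\gtrsim J^{2\beta}.
\]
Finally,
\[
-\Im\big((e^{i\phi}V)^{-1}\big)=Y^{-1/2}(A_0^2+I)^{-1}Y^{-1/2}\succeq Y^{-1}/(1+\kappa).
\]
Thus $\|Y\|,\|Y^{-1}\|\lesssim J$, and $\|T\|\lesssim J4^J\lesssim5^J$.
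\end{proof}

\begin{example}\label{ex:main}
Let $\eta_0>0$ be a small constant, and let
\[
J\ge1,\qquad4^J\le m\le n,\qquad0<\eta\le\eta_025^{-J},\qquad0\le\delta\le\eta_0,\qquad\sigma=\eta+\delta .
\]
With $A_0$ and $T$ from Lemma \ref{lem:model}, define
\[
S=\eta T+\sigma I,\qquad X=\tfrac i2I-S,\qquad G_0=-X^2-A_0X .
\]
For a complex matrix $Y=Y_1+iY_2$ with real $Y_1,Y_2$, let $\widetilde Y=\left[\begin{smallmatrix}Y_1&-Y_2\\Y_2&Y_1\end{smallmatrix}\right]$. The order of $\widetilde A_0$ is less than $m$. The real blocks of the problem are
\[
A=\diag(\widetilde A_0,\sqrt\kappa\,I),\qquad B=\begin{bmatrix}I_m&0\end{bmatrix},\qquad C=\begin{bmatrix}\diag(\widetilde G_0,I)&0\end{bmatrix},
\]
where $A$ has order $n$ and $\diag(\widetilde G_0,I)$ has order $m$.
\end{example}

\begin{lemma}\label{lem:ex}
There are $\eta_0$ and $L_0$, depending only on $\kappa$, such that Example \ref{ex:main} satisfies \eqref{eq:H} with margin $\sigma$ and \eqref{eq:L} with $L=L_0$. For every $\alpha>0$ we have $\rho(M_\alpha)<1$. If $b=2\alpha/(\alpha^2+1/4)$ and $|kb\eta-2\pi|\le2\eta$, then
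\[
\|M_\alpha^k\|\ge cJ^\beta e^{-K\delta/\eta}.
\]
\end{lemma}
\begin{proof}
We have $\|S\|^2\lesssim\eta^225^J+\sigma^2\lesssim\eta_0\sigma$, and
\[
G_0=\tfrac14I-\tfrac i2A_0+D,\qquad D=(A_0+iI)S-S^2 .
\]
For small $\eta_0$, it follows that $\frac18I\preceq\Re G_0\preceq I$ and $\Im G_0\preceq0$.

\emph{Condition \eqref{eq:H}.} One unitary similarity takes $\widetilde A_0$ and $\widetilde G_0$ to $\diag(A_0,\bar A_0)$ and $\diag(G_0,\bar G_0)$. In these coordinates take a unit vector $[x_1;\bar x_2]$, and put $d=x_1^*Dx_1+x_2^*Dx_2$. Then
\[
a=x_1^*A_0x_1+x_2^*A_0x_2,\qquad s=\tfrac14+\Re d,\qquad t=t_1-t_2,
\]
where $t_j=\Im(x_j^*G_0x_j)\le0$. Hence $|t|\le|t_1+t_2|=|a/2-\Im d|$, and
\[
a^2s-t^2\ge a\,\Re\big((a-i)d\big)-(\Im d)^2 .
\]
Now $d=\eta d_0+\sigma(a+i)+O(\|S\|^2)$, where $e^{-i\phi}d_0$ lies in the closed first quadrant by Lemma \ref{lem:model}. By \eqref{eq:phi}, $\Re((a-i)d_0)\ge0$. Therefore, for small $\eta_0$,
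\[
a^2s-t^2\ge a(a^2+1)\sigma-O(\eta_0\sigma)\ge a^2\sigma\ge\sigma a^2s .
\]

Next take a unit vector in $\C^n$ whose part in the block of $\widetilde A_0$ has squared norm $p>0$. Let $a',s',t'$ be the values for that part after normalization. Then $t=pt'$, $s\ge ps'$ and $a\ge a'$, so $t^2\le(1-\sigma)a^2s$. If $p=0$, then $t=0$ and $s\ge0$.

\emph{Condition \eqref{eq:L}.} The matrix $\cA$ is unitarily similar to the direct sum of
\[
\cA_0=\begin{bmatrix}A_0&I\\-G_0&0\end{bmatrix},
\]
its complex conjugate, and copies of $\left[\begin{smallmatrix}\sqrt\kappa&1\\-1&0\end{smallmatrix}\right]$ and $[\sqrt\kappa]$. We have $\|G_0^{-1}\|\le8$ and $\cA_0^{-1}=\left[\begin{smallmatrix}0&-G_0^{-1}\\I&A_0G_0^{-1}\end{smallmatrix}\right]$, which gives \eqref{eq:L}. Since $\sigma>0$, Lemma \ref{lem:basic} shows that all eigenvalues of $\cA$ have positive real parts. Thus $\rho(M_\alpha)<1$ for every $\alpha>0$.

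\emph{The growth.} The matrix $U=[I;-(A_0+X)]$ satisfies $\cA_0U=-UX$ and $\|x\|\le\|Ux\|\lesssim\|x\|$. Hence
\[
\|M_\alpha^k\|\gtrsim\|h(S)^k\|,\qquad h(w)=\frac{\alpha+i/2-w}{\alpha-i/2+w}.
\]
Here $|h(0)|=1$ and, for $|w|\le1/10$,
\[
\frac{h'(w)}{h(w)}=-\frac{2\alpha}{\alpha^2+1/4+iw-w^2}=-b\big(1+O(|w|)\big),
\]
uniformly in $\alpha>0$. We may assume $\|S\|\le1/20$. The Taylor series of $\log h$ then gives
\[
h(S)=h(0)\exp(-bS+bE_0),\qquad\|E_0\|\lesssim\|S\|^2\lesssim\sigma,
\]
where $E_0$ commutes with $T$. Since $kb\lesssim1/\eta$, it follows that
\[
h(S)^k=h(0)^ke^{-2\pi T}e^{E_1},\qquad\|E_1\|\le2\eta\|T\|+O(\sigma/\eta)\lesssim1+\delta/\eta .
\]
Thus $\|h(S)^k\|\ge\|e^{-2\pi T}\|e^{-\|E_1\|}$, and Lemma \ref{lem:model} gives the claim.
\end{proof}

\begin{theorem}\label{thm:low}
Let $\kappa>1$ and $L\ge L_0(\kappa)$. There are positive constants $c_3,c_4,\delta_0,N_0$, depending only on $\kappa$ and $L$, such that the following hold whenever $N_0\le m\le n$.

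\emph{(a)} For all $k\ge N_0$, $0\le\delta\le\delta_0$ and $1/L\le\alpha\le L$, there is a real matrix \eqref{eq:A} satisfying \eqref{eq:H} and \eqref{eq:L} for which $\rho(M_\alpha)<1$ and
\[
\|M_\alpha^k\|\ge c_3\big(\log(1+\min\{k,m\})\big)^\beta e^{-c_4\delta k}.
\]

\emph{(b)} There is a real matrix \eqref{eq:A} satisfying \eqref{eq:L}, and \eqref{eq:H} with a positive margin depending on $m$, such that
\[
\rho(M_\alpha)<1\qquad\text{and}\qquad\sup_{k\ge1}\|M_\alpha^k\|\ge c_3(\log m)^\beta\qquad\text{for every }\alpha>0 .
\]
\end{theorem}
\begin{proof}
(a) Take $\delta_0=\eta_0$ and $\eta=2\pi/(bk)$, so that $\eta\asymp1/k$. Let $J$ be the largest integer with $4^J\le m$ and $25^J\le\eta_0/\eta$. If $N_0$ is large, then $J\ge1$ and $J\gtrsim\log(1+\min\{k,m\})$. Apply Lemma \ref{lem:ex}.

(b) Take $J=\lfloor\log_4m\rfloor$, $\eta=\eta_025^{-J}$ and $\delta=0$ in Example \ref{ex:main}. This problem does not depend on $\alpha$. For every $\alpha>0$ we have $b\le2$, so Lemma \ref{lem:ex} applies with $k=\lceil2\pi/(b\eta)\rceil$.
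\end{proof}

\begin{remark}
For $m=n$, the problem in Theorem \ref{thm:low}(b) satisfies the strict inequalities of \cite[Theorem 1]{WS} at every unit vector. The growth occurs for every shift, including the choice $\alpha_{est}=\|B^TC\|/\|A\|$ recommended in \cite{WS}. It also excludes a contraction argument like the one available when $C$ is a multiple of $B$. Indeed, if $M_\alpha$ is a contraction in the norm defined by an SPD matrix $P$, then $\cond(P)\ge c_3^2(\log m)^{2\beta}$.
\end{remark}

\begin{remark}
Since $M_\alpha^k=(I-2P_{SS}^{-1}\cA)^k$, Theorem \ref{thm:up} also bounds the relative residual of GMRES applied to $P_{SS}^{-1}\cA$. Theorem \ref{thm:low} concerns the stationary iteration and is not a lower bound for GMRES.
\end{remark}

The last example shows why \eqref{eq:H} is imposed on all vectors, and that its constant cannot be increased. It uses the standard approximate eigenvectors of a Jordan block.

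\begin{example}\label{ex:exp}
Fix $\eps>0$, and put
\[
a=\frac1{1+\eps}\max_{|g-1|\le1/2}\frac{|\Im g|}{\sqrt{\Re g}} .
\]
Let $m=n$, $A=aI$, $B=I$ and $C=I+U/2$, where $U$ has ones on the first superdiagonal and zeros elsewhere. Then \eqref{eq:L} holds with $L$ independent of $m$. Since $W(C)$ lies in the disc $|g-1|\le1/2$, every unit vector satisfies
\[
|t(x)|\le(1+\eps)\,a(x)\sqrt{s(x)} .
\]
If $[x;y]$ is an eigenvector of $\cA$, then $x$ is an eigenvector of $C$, so $s(x)=1$ and $t(x)=0$ after normalization. Thus the hypothesis of \cite[Theorem 1]{WS} holds. The eigenvalues of $\cA$ solve $\lambda^2-a\lambda+1=0$, so $\rho(M_\alpha)$ is less than one and independent of $m$.

Choose $w$ with $|w|<1$ such that $g=1+w/2$ satisfies $|\Im g|>a\sqrt{\Re g}$. By \eqref{eq:root}, no root of $\lambda^2+a\lambda+g$ has its real part in $[-a,0]$. The roots sum to $-a$, so one of them, say $\lambda_0$, has a positive real part. It is not real, because $\Im g\ne0$.

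The vector $x=(1,w,\dots,w^{m-1})^T$ satisfies $\|Q(\lambda_0)x\|=|w|^m/2$. By \eqref{eq:R}, $\|R(\lambda_0)\|\ge2|\lambda_0||w|^{-m}$. Given $\alpha>0$, take $|z_1|<1$ with $\lambda(z_1)=\lambda_0$. By \eqref{eq:F},
\[
\frac{\sup_{k\ge0}\|M_\alpha^k\|}{1-|z_1|}\ge\|F(z_1)\|\ge\frac{|\alpha+\lambda_0|}{2\alpha}\big(|\alpha-\lambda_0|\,\|R(\lambda_0)\|-1\big).
\]
Hence, for each fixed $\alpha>0$, the peak $\sup_k\|M_\alpha^k\|$ grows at least exponentially in $m$.
\end{example}

\section{Conclusion}\label{sec:end}

The convergence condition of Wu and Salkuyeh allows exponential transient growth when it is imposed only at the eigenvectors. When it is imposed on all vectors, and the conditioning and the shift are bounded as above, the worst growth of the SS error has the order $(\log\min\{k,m\})^\beta$. The exponent is determined by $\cond(A)$ and is always less than $1/2$, and no choice of a fixed shift removes the growth. The constants in Theorem \ref{thm:up} depend on $\kappa$ and $L$, and we have not determined this dependence. In particular, the bound is not claimed to be uniform for discretizations whose condition numbers grow under mesh refinement.

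\end{document}
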